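# Lower complexity bounds for Nonlinear Equilibrium with Lipschitz components

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much the extra pseudo-gradient (EPG) method for Nonlinear Equilibrium (NE) can be improved. The economy has a large number $n$ of goods and at most $n$ resources. Its price and resource operators are $\gamma$-strongly monotone at the equilibrium only, and each of their components is $L$-Lipschitz, with $L\ge\max\{1,4\gamma\}$. EPG reaches relative accuracy $\varepsilon\le 1/4$ in $O(\sqrt n\,L\gamma^{-1}\ln\varepsilon^{-1})$ steps. For $L/\gamma\le\sqrt n/\ln(n\ln\varepsilon^{-1})$ we show that every randomized method needs this many operator evaluations, up to a constant factor. Our main result concerns methods which evaluate one component at a time. For $L/\gamma\le\sqrt n$ they need $\Omega(n^{3/2}L\gamma^{-1}\ln\varepsilon^{-1}/\ln^4n)$ evaluations, so decomposition saves at most logarithmic factors. For unequal constants $L_1\ge L_2\ge\dots$ the product $n^{3/2}L$ becomes $\max_r r^{3/2}L_r$, provided the maximum is attained where $L_r\le\gamma\sqrt r$. A multilevel EPG method matches this bound up to logarithms.

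**Keywords:** Nonlinear Equilibrium, Extra-pseudo-gradient, Lower bounds, Coordinate methods, Quasi-strong monotonicity.

## 1 Introduction

In the NE model of R. Polyak [11], the prices $c(x)$ of $n$ goods depend on the output $x$, and the supplies $b(\lambda)$ of $m\le n$ resources depend on their prices $\lambda$. For a technological matrix $A$, the NE is a point $y^*=(x^*;\lambda^*)\in\Omega=\mathbb R^{n+m}_+$ such that

$$(g(y^*),y-y^*)\le0\quad\forall y\in\Omega,\qquad g(y)=(c(x)-A^T\lambda;\ Ax-b(\lambda)).\tag{1}$$

The analysis in [11] of EPG, a version of Korpelevich's method [8], has two special features. Strong monotonicity is required only at $y^*$, a property now called quasi-strong monotonicity [9]. Also, the Lipschitz constant of $g$ is derived from constants for the individual prices and supplies. If these equal $L\ge1$, then Theorem 4 and the Appendix of [11] give

$$O(\sqrt n\,L\gamma^{-1}\ln\varepsilon^{-1})\tag{2}$$

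steps, and each step evaluates all $n+m$ components twice.

One can hope to improve (2) in two ways. The factor $\sqrt n$ comes from a crude norm estimate. Moreover, a method could consult one market at a time and react to each answer immediately.

The known lower bounds exclude neither possibility. Those in [10], [14] are stated for a single Lipschitz constant of the whole operator and use affine examples. In the affine case $\sqrt n$ can in fact be reduced: for unconstrained affine equations, the Frobenius norm bound of Jiang and Mokhtari [7] gives a fixed accuracy in $O((\sqrt n\,L/\gamma)^{2/3})$ iterations. The finite-sum lower bounds [6], [15] concern vector-valued summands and methods confined to a linear span.

Our first result is that, under the assumptions of [11], (2) is the optimal number of operator evaluations for large $n$ and $4\le L/\gamma\le\sqrt n/\ln(n\ln\varepsilon^{-1})$.

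Our second and main result is that, for large $n$ and $4\le L/\gamma\le\sqrt n$, the number of component evaluations made by EPG is also optimal, up to a factor $O(\ln^4n)$. Both results allow randomization, exact real answers and unlimited computation.

Our third result is a multilevel EPG method for unequal component constants. It matches the lower bound up to logarithms in the range given in Corollary 1. It extends the method of Alacaoglu and Malitsky [1], which keeps one reference point. Unequal constants were also exploited by Diakonikolas [5].

Hiding a chain of random directions is a standard device (see [10], [13]). For the main result we make each direction a noisy copy of the solution, and we use bisection to ensure that only logarithmically many copies enter any answer. The bisection solves a continuous analogue of the interior point problem of [4]. The estimate of the information in the answers adapts arguments from distributed mean estimation [2], [3].

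Section 2 fixes the assumptions, and Section 3 prepares the examples. Sections 4 and 5 contain the lower bounds, and Section 6 the multilevel method. The information estimate is proved in the Appendix.

## 2 Basic Assumptions

The matrix $A\ge0$ has no zero rows or columns, and its row and column sums are at most one. An NE exists, and for some $\gamma>0$ and all $(x;\lambda)\in\Omega$

$$(c(x)-c(x^*),x-x^*)\le-\gamma\|x-x^*\|^2,\qquad (b(\lambda)-b(\lambda^*),\lambda-\lambda^*)\ge\gamma\|\lambda-\lambda^*\|^2.\tag{3}$$

Each of the $\nu=n+m$ components of $c$ and $b$ is Lipschitz in the Euclidean norm with its own constant. We number the coordinates of $y$ and $g$ so that these constants satisfy

$$L_1\ge L_2\ge\dots\ge L_\nu .\tag{4}$$

These are conditions (3), (4) and (60)-(62) of [11]. They imply $L_\nu\ge\gamma$. Since (3) forces $c_j(x^*+te_j)\to-\infty$ as $t\to\infty$, we allow $c$ and $b$ to take real values.

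A *method* knows $A$, $\gamma$, the constants (4) and a starting point $y_0\in\Omega$. It chooses its queries and its output $\hat y$ as Borel functions of the earlier answers and a random seed. A *full evaluation* returns $c(x)$ and $b(\lambda)$ at a chosen point of $\Omega$. A *single evaluation* returns one chosen component.

Let $0<\varepsilon\le1/4$. We denote by $T_{\rm full}$ and $T_{\rm single}$ the least number of evaluations of the respective kind with which some method achieves

$$\|\hat y-y^*\|\le\varepsilon\|y_0-y^*\|\tag{5}$$

with probability at least $1/2$ on every such economy.

The letter $C$ denotes absolute constants, and $\eta>0$ is a sufficiently small absolute constant. "Large" means larger than an absolute constant, which is chosen after $\eta$.

## 3 Reduction to a Fixed Point Problem

We call $F:\mathbb R^d\to\mathbb R^d$ *admissible* with solution $u^*$ if $F(u^*)=u^*$ and, for every $u$, the point $o=F(u)$ satisfies

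$$(o-u^*,u-u^*)\le\tfrac12\|u-u^*\|^2.\tag{6}$$

Any point $o$ satisfying (6) is called *valid at $u$*. The valid points form a convex set, and (6) is equivalent to $\|u^*-o\|\le\|u-o\|$.

**Lemma 1.** *Let $L_\nu\ge4\gamma$, $4\le r\le\nu$ and $d=\lfloor r/4\rfloor$. Consider a uniformly bounded family of admissible maps on $\mathbb R^d$ with $L_r/(4\gamma)$-Lipschitz components. Then $T_{\rm full}$ values of $F$, or $T_{\rm single}$ values of its components, suffice to find $\hat u$ with $\|\hat u-u^*\|\le\varepsilon\|u^*\|$ with probability at least $1/2$, for every $F$ in the family.*

*Proof.* Among the first $r$ coordinates choose $d$ disjoint pairs $(j,j')$ which consist either all of goods or all of resources. Let $U$ be the $\nu\times d$ matrix with the orthonormal columns $(e_j-e_{j'})/\sqrt2$. Let all entries of $A$ equal $1/n$. Let $y_0=(x_0;\lambda_0)$ have equal entries, so large that $y^*=y_0+Uu^*\in\Omega$ for the whole family. Define

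$$(c(x);-b(\lambda))=(A^T\lambda_0;-Ax_0)+2\gamma\big(UF(U^Ty)-(y-y_0)\big).$$

By the choice of the pairs, $c$ depends only on $x$ and $b$ only on $\lambda$.

We have $U^Ty^*=u^*$, $Ax^*=Ax_0$ and $A^T\lambda^*=A^T\lambda_0$. Hence $g(y^*)=0$. Inequalities (3) follow from (6) and $\|U^T(y-y^*)\|\le\|y-y^*\|$. The paired components have Lipschitz constants at most $2\gamma+L_r/2\le L_r$, and the others at most $2\gamma$.

An evaluation in this economy needs at most one evaluation of the same kind of $F$. Finally, $\hat u=U^T\hat y$ satisfies $\|\hat u-u^*\|\le\|\hat y-y^*\|$, and $\|y_0-y^*\|=\|u^*\|$. □

Increasing the entries of $y_0$ makes $c$ and $b$ positive within any prescribed distance of $y_0$.

Our maps are averages of valid points. Put $\sigma(t)=\min\{1,[t]_+\}^2$. A *list* is a sequence of entries $(\alpha_l,o_l)\in\mathbb R\times\mathbb R^d$, $1\le l\le e$, with $\alpha_e\ge1$. We call $\alpha_l$ the *score*. One reads the list in order and stops at entry $l$ with probability $\sigma(\alpha_l)$. So entry $l$ is reached with probability $R_l=\prod_{i<l}(1-\sigma(\alpha_i))$, and the *mean* of the list is

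$$\sum_lR_l\,\sigma(\alpha_l)\,o_l .$$

An entry is *live* if $R_l>0$ and $\alpha_l>0$. The mean is a convex combination of the points of the live entries.

**Lemma 2.** *Let $F(u)$ be the mean of a list depending on $u\in\mathbb R^d$. Suppose that for every $u$ and all $u'$ sufficiently close to $u$:*

1) *the list at $u'$ begins with the points $o_1,\dots,o_e$ of the list at $u$, and their scores change by $\delta_l=O(\|u'-u\|)$;*

2) *any two points at positions $\ge l$ of these lists differ by at most $D_l$ in each coordinate;*

3) *$\sum_{l\in J}D_l^2\delta_l^2\le B^2\|u'-u\|^2$, where $J$ is the set of live entries at $u$ with $\alpha_l\le1$.*

*Then the components of $F$ are $2B$-Lipschitz.*

*Proof.* Read both lists with the same uniform random numbers. The readings first disagree at position $l$ with probability at most $R_l|\sigma(\alpha_l+\delta_l)-\sigma(\alpha_l)|$. For $\alpha_l>1$ this vanishes when $u'$ is close to $u$. In all cases it is at most $2R_l\sqrt{\sigma(\alpha_l)}\,|\delta_l|+\delta_l^2$, because $\sqrt\sigma$ is 1-Lipschitz. Since $\sum_lR_l^2\sigma(\alpha_l)\le1$, the Cauchy-Schwarz inequality gives

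$$|F_j(u')-F_j(u)|\le2B\|u'-u\|+O(\|u'-u\|^2).$$

This holds near every $u$, so $F_j$ is $2B$-Lipschitz along every segment. □

## 4 Lower Bound for Full Evaluations

**Theorem 1.** *If $n$ is large, all constants (4) equal $L$, and $4\le L/\gamma\le\sqrt n/\ln(n\ln\varepsilon^{-1})$, then*

$$T_{\rm full}\ge C^{-1}\sqrt n\,L\gamma^{-1}\ln\varepsilon^{-1}.$$

*Proof.* 1) *The random data.* Put

$$d=\lfloor n/4\rfloor,\quad k=\lfloor\eta\sqrt n\,L/\gamma\rfloor\ge2,\quad T=\lfloor\tfrac k4\ln\varepsilon^{-1}\rfloor,\quad N=T+k,\quad q=1-\tfrac1k .$$

Then $N\le n\ln\varepsilon^{-1}$ and $d/k\ge(5\eta)^{-1}\ln(n\ln\varepsilon^{-1})$. Below we exclude $O(N)$ events, each of probability at most $2e^{-d/(288k)}$. For small $\eta$ their total probability is below $1/4$.

Let $v_1,\dots,v_N$ be independent and uniform in $\{\pm d^{-1/2}\}^d$. Put $a_i=q^{i-1}$, $u_i=\sum_{l\le i}a_lv_l$, $u_0=0$ and $u^*=u_N$. Since $\sum_{l\ge i}a_l^2\le\frac23ka_i^2$, Hoeffding's inequality lets us assume

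$$|(v_i,u^*-u_i)|\le a_i/4,\qquad 1\le i\le N.\tag{7}$$

A $d\times d$ matrix of independent signs has norm at most $C\sqrt d$ with probability at least $1-2e^{-d}$ [12, Theorem 4.4.5]. So we may also assume, for every interval $I$ of at most $d$ indices, that

$$\sum_{i\in I}(v_i,w)^2\le C\|w\|^2\qquad\forall w\in\mathbb R^d.\tag{8}$$

Expanding $\|a_iv_i+(u^*-u_i)\|^2$ repeatedly and using (7), we get

$$\tfrac12\sum_{l\ge i}a_l^2\le\|u^*-u_{i-1}\|^2\le\tfrac32\sum_{l\ge i}a_l^2\le ka_i^2.\tag{9}$$

2) *The map.* Let $F(u)$ be the mean of the list which contains, for $i=1,\dots,N$ in turn, a radial entry and a linear entry

$$\Big(\frac{\|u-u_{i-1}\|}{\sqrt k\,a_i}-2,\ \ u_{i-1}\Big),\qquad\Big(2-\frac{4(v_i,u-u_{i-1})}{a_i},\ \ u_{i-1}+2ka_iv_i\Big),$$

and ends with $(1,u^*)$. By (7) and (9), all scores but the last are negative at $u^*$. Hence $F(u^*)=u^*$.

If the radial score is positive, then $\|u-u_{i-1}\|\ge\|u^*-u_{i-1}\|$, so its point is valid. If the linear score is positive, then $(v_i,u^*-u)\ge a_i/4$ by (7). Therefore

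$$(u_{i-1}+2ka_iv_i-u^*,u-u^*)\le\tfrac12ka_i^2+\tfrac12\|u-u^*\|^2-\tfrac12ka_i^2,$$

and this point is valid too. Thus $F$ is admissible.

3) *The Lipschitz constants.* In Lemma 2 we can take $D_l=6ka_i/\sqrt d$ for both entries with index $i$. Let $\Delta=\|u-u^*\|$.

A radial entry in $J$ has $\sqrt k\,a_i\le\Delta\le4\sqrt k\,a_i$. There are at most $1+k\ln4\le2k$ such entries.

A linear entry in $J$ has $a_i/4\le\Delta\le4\sqrt k\,a_i$. These indices lie in an interval of at most $1+k\ln(16\sqrt k)\le d$ integers.

By (8),

$$\sum_{l\in J}D_l^2\delta_l^2\le\frac{36k^2}{d}\,(2+16C)\,\|u'-u\|^2.$$

For small $\eta$ the components of $F$ are therefore $L/(4\gamma)$-Lipschitz.

4) *The queries.* Fix the seed of a method with $T$ queries. Consider the modified run in which query $t$ is answered with a forced stop at the $t$-th linear entry. Its query $u^t$ depends only on $v_1,\dots,v_{t-1}$. By Hoeffding's inequality we may assume

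$$(v_t,u^t-u_{t-1})\le\|u^t-u_{t-1}\|/(12\sqrt k),\qquad t\le T.$$

Then one of the two entries with index $t$ has score at least one. So the modified run coincides with the true run.

The output $\hat u$ of the modified run depends only on $v_1,\dots,v_T$. Let $e$ be a unit vector parallel to $\hat u-u_T$, and let $\Sigma=\sum_{l>T}a_l^2$. Again we may assume $(e,u^*-u_T)^2\le\Sigma/16$. By (9),

$$\|\hat u-u^*\|^2\ge\tfrac7{16}\Sigma\ge\tfrac7{16}\cdot\tfrac23\,(1-q^{2k})\,q^{2T}\|u^*\|^2>\tfrac14q^{2T}\|u^*\|^2,$$

because $q^{2k}\le\exp(-2)$. Since $q^T\ge\exp(-2T/k)\ge\sqrt\varepsilon\ge2\varepsilon$, the method fails.

Averaging over the seed, we find data satisfying (7) and (8) on which the method fails with probability at least $3/4$. Lemma 1 with $r=n$ gives $T_{\rm full}>T$. □

## 5 Lower Bound for Single Evaluations

In the preceding example a value of $F$ can combine many of the vectors $v_i$, and $n$ single evaluations reveal the whole combination. The next example restricts such combinations.

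**Theorem 2.** *If $L_\nu\ge4\gamma$, then for every large $r\le\nu$*

$$T_{\rm single}\ge\frac{\min\{r^{3/2}L_r\gamma^{-1},\ r^2\}}{C\ln^4r}\,\ln\varepsilon^{-1}.\tag{10}$$

We first construct one stage of the example. Put

$$d=\lfloor r/4\rfloor,\quad k=\frac{\eta\min\{\sqrt r\,L_r/\gamma,\ r\}}{\ln r}\ge1,\quad N=d^2,\quad\rho=\frac1d,\quad T_0=\Big\lfloor\frac{\eta kd}{\ln^2d}\Big\rfloor\le N.$$

Let $\xi_0,\dots,\xi_N$ be independent standard Gaussian vectors in $\mathbb R^d$, and let

$$\theta=\xi_0/\sqrt d,\qquad v_i=\theta+\sqrt{k/d}\;\xi_i,\quad1\le i\le N.\tag{11}$$

The data are called *good* if, for all $i$,

$$\tfrac78\le\|\theta\|^2\le\tfrac98,\quad(v_i,\theta)\ge\tfrac34,\quad\|v_i\|\le3\sqrt k,\quad\|\theta\|_\infty,\|v_i\|_\infty\le C\sqrt{k\ln d/d}.\tag{12}$$

Since $k\le5\eta d/\ln d$, Gaussian tail bounds show that the data are good with probability at least $1-1/d$.

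For $u\in\mathbb R^d$ define the nonincreasing sequence

$$Z_0=+\infty,\qquad Z_i=\max\{\tfrac14,(v_i,u),\dots,(v_N,u)\},\qquad Z_{N+1}=\tfrac14.\tag{13}$$

We locate by bisection the place where it crosses $3/8$. Start with the integer interval $[i_-,i_+]=[1,N+1]$ and visit its midpoint $i$, rounded down.

- If $Z_i>3/8$, continue with $[i+1,i_+]$.
- If $Z_{i-1}<3/8$, continue with $[i_-,i-1]$.
- Otherwise finish.

The inequalities $Z_{i_--1}>3/8>Z_{i_+}$ are preserved, so the interval never becomes empty. At most $H=1+\log_2(N+1)$ indices are visited.

Let $Q(u)$ be the mean of the following list. The first entry is $(\|u\|-2,\,0)$. Then each visited index $i$, in order, contributes an entry with the score

$$8\min\{Z_{i-1}-\tfrac14,\ \tfrac12-Z_i\}.\tag{14}$$

Its point is $8v_i$ if $i\le N$, and $\theta$ if $i=N+1$. The last score is at least one, as required.

**Lemma 3.** *For good data:*

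1) *$Q(u)=0$ if $\|u\|\ge3$, and $Q(u)=\theta$ if $\|u-\theta\|\le3\rho$;*

2) *the components of $Q$ are $L_r/(4\gamma)$-Lipschitz;*

3) *if $\|u^*-\theta\|\le3\rho\le\|u-\theta\|$, then $o=Q(u)$ satisfies (6).*

*Proof.* 1) The first claim follows from the first entry of the list. By (12), every $w$ with $\|w-\theta\|\le3\rho$ satisfies

$$\|w\|^2\le2,\qquad(v_i,w)\ge5/8\quad\forall i.\tag{15}$$

At such a point only the index $N+1$ can have a positive score.

2) The strict inequalities which direct the bisection persist near $u$. So condition 1) of Lemma 2 holds, with $|\delta_l|\le24\sqrt k\,\|u'-u\|$. There are at most $H+1$ entries, and $D_l\le C\sqrt{k\ln d/d}$. The components of $Q$ therefore have constants at most $Ck\ln d/\sqrt d$. For small $\eta$ this is at most $L_r/(4\gamma)$.

3) We check the live entries. The point $\theta$ is valid by assumption. If the first entry is live, then $\|u\|>2\ge\|u^*\|$, so $0$ is valid. If an index $i\le N$ is live, then $(v_i,u)<1/2$. By (15) with $w=u^*$,

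$$(8v_i-u^*,u-u^*)\le-1+\tfrac12\|u^*\|^2+\tfrac12\|u-u^*\|^2\le\tfrac12\|u-u^*\|^2.\qquad\square$$

To measure what the values of $Q$ reveal, we introduce a *comparison*. It specifies a vector $u$ and a nonempty set $I\subseteq\{1,\dots,N\}$. Its answer is the exact value of $\max_{i\in I}(v_i,u)$ and the least index attaining it. In particular, one comparison can read one coordinate of one $v_i$.

**Lemma 4.** *For the Gaussian data (11), the record $\mathcal H$ of $K$ adaptively chosen comparisons satisfies*

$$\mathbb E\,\|\mathbb E[\theta\mid\mathcal H]\|^2\le\frac{4K\ln(2N)}{kd}.$$

The proof is deferred to the Appendix.

**Lemma 5.** *Let the data (11) be conditioned to be good. For any deterministic method, the probability that one of its first $T_0$ single evaluations of $Q$ is made within distance $1/2$ of $\theta$ is at most $1/8$.*

*Proof.* We first use the unconditioned data. Consider the modified run in which query $t$ is answered with $v_t,\dots,v_N$ omitted from the maxima (13). By (14), only indices $i\le t$ can then have positive scores. So this answer depends only on $v_1,\dots,v_t$, and the query point $u^t$ depends only on $v_1,\dots,v_{t-1}$.

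Let $\mathcal E$ be the event that

$$|(v_i-\theta,u^t)|\le1/8\quad\text{whenever } t\le T_0,\ i\ge t,\ \|u^t\|\le3.$$

Since $\xi_i$ is independent of $u^t$ for $i\ge t$, we have $\mathbb P(\mathcal E^c)\le2N^2\exp(-d/(1152k))\le1/d$.

Call query $t$ *premature* if $\|u^t\|\le3$ and $\max_{i\ge t}(v_i,u^t)>1/4$. Let $p$ be the probability that the modified run has a premature query. Let $w$ be the first premature query point, with $w=0$ if there is none. On $\mathcal E$ a premature point satisfies $(u^t,\theta)>1/8$. Hence

$$\mathbb E(w,\theta)\ge\tfrac18(p-1/d)-3\,\mathbb E\big[\|\theta\|\mathbf 1_{\mathcal E^c}\big]\ge p/8-4/\sqrt d.\tag{16}$$

The modified run and $w$ can be computed from $3H+1$ comparisons per query. At most $2H$ give the required numbers $Z_i$, at most $H$ give the requested coordinate of the live points, and one tests whether the query is premature. By Lemma 4, for small $\eta$,

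$$\mathbb E(w,\theta)=\mathbb E\big(w,\mathbb E[\theta\mid\mathcal H]\big)\le3\Big(\frac{4(3H+1)T_0\ln(2N)}{kd}\Big)^{1/2}\le\frac1{200}.$$

Together with (16), this gives $p\le1/16$.

Suppose now that the data are good, $\mathcal E$ holds and no query is premature. Then the modified run is the true run. If $\|u^t-\theta\|\le1/2$, then $\|u^t\|\le3$ and $(u^t,\theta)\ge\|\theta\|^2-\|\theta\|/2>3/8$. This gives $(v_t,u^t)>1/4$, a contradiction. So the conditional probability in question is at most $(1/16+1/d)/(1-1/d)\le1/8$. □

*Proof of Theorem 2.* 1) *Nesting the stages.* Let

$$S=1+\Big\lfloor\frac{\ln(1/(4\varepsilon))}{\ln d}\Big\rfloor\ge\frac{\ln\varepsilon^{-1}}{2\ln d}.$$

Take $S$ independent sets of data, each conditioned to be good, with vectors $\theta_s$ and maps $Q_s$. Define

$$F_{S+1}=0,\qquad F_s(u)=Q_s(u)+\rho F_{s+1}\big((u-\theta_s)/\rho\big),$$

and put $u^*_{S+1}=0$, $u^*_s=\theta_s+\rho u^*_{s+1}$. By backward induction, $\|u_s^*\|\le2$ and $F_s(u)=0$ for $\|u\|\ge3$.

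The first term of $F_s$ is constant on the ball $\|u-\theta_s\|\le3\rho$, and the second vanishes outside it. Splitting segments at its boundary shows that the components of $F_s$ remain $L_r/(4\gamma)$-Lipschitz.

The map $F_s$ is admissible with solution $u_s^*$. Inside the ball this follows from the admissibility of $F_{s+1}$ by scaling. Outside it follows from Lemma 3. We take $F=F_1$ and $u^*=u_1^*$.

2) *Counting the queries.* Put $z_s=\sum_{i\le s}\rho^{i-1}\theta_i$, so that $z_0=0$ and $z_S=u^*$. The balls $\mathcal B_s=\{u:\|u-z_s\|\le\rho^{s-1}/2\}$, $1\le s\le S$, are nested. Outside $\mathcal B_s$ we have

$$F(u)=\sum_{i\le s}\rho^{i-1}Q_i\big((u-z_{i-1})/\rho^{i-1}\big).\tag{17}$$

Fix the seed of a method with $T\le ST_0/2$ single evaluations, and regard its output as every subsequent query. Let $\tau_s\le\infty$ be the number of the first query in $\mathcal B_s$, and put $\tau_0=1$.

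The first $s-1$ stages determine $\tau_{s-1}$ and the queries up to that time. Condition on these stages. By (17), from query $\tau_{s-1}$ until it enters $\mathcal B_s$, the method acts as a deterministic method for $Q_s$. Lemma 5 gives

$$\mathbb P(\tau_s<\tau_{s-1}+T_0)\le1/8.$$

By Markov's inequality, with probability at least $3/4$ fewer than $S/2$ of these events occur. In that case $\tau_S>1+ST_0/2\ge T+1$. The output then lies outside $\mathcal B_S$, and

$$\|\hat u-u^*\|>\rho^{S-1}/2\ge2\varepsilon\ge\varepsilon\|u^*\|.$$

Averaging over the seed and applying Lemma 1, we obtain $T_{\rm single}>ST_0/2$. This is (10). □

## 6 Multilevel Extra Pseudo-Gradient Method

For equal constants $L\ge1$ with $4\le L/\gamma\le\sqrt n$, EPG matches (10) up to a factor $O(\ln^4n)$. For unequal constants the bound points to the quantity

$$M=\max_{1\le r\le\nu}r^{3/2}L_r.$$

Divide the coordinates into $h=1+\lfloor\log_2\nu\rfloor$ groups $I_l=\{j\le\nu:2^l\le j<2^{l+1}\}$, $0\le l<h$. Put $p_l=2^{-l-2}$ and $p=\sum_lp_l<1/2$. Each group has a reference point $w_l$, initially $y_0$. We store the vector $\phi$ with $\phi_j=g_j(w_l)$ for $j\in I_l$.

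The predictor uses the stored values:

$$\bar y_s=(1-p)y_s+\sum_lp_lw_l,\qquad\hat y_s=[\bar y_s+t\phi]_+.\tag{18}$$

The corrector draws one uniform index $j_l$ from each group:

$$G_s=\phi+\sum_l|I_l|\big(g_{j_l}(\hat y_s)-\phi_{j_l}\big)e_{j_l},\qquad y_{s+1}=[\bar y_s+tG_s]_+.\tag{19}$$

Finally, independently with probability $p_l$, the point $w_l$ is replaced by $y_{s+1}$ and $\phi$ is recomputed on $I_l$.

As a pricing mechanism, the method surveys the most sensitive markets often and the others rarely. Between surveys it corrects the old quotations by spot checks.

**Theorem 3.** *If $L_\nu\ge1$ and $t=1/(6M)$, then:*

1) *$\mathbb E\|y_s-y^*\|^2\le\big(1-\gamma/(18hM)\big)^s\|y_0-y^*\|^2$;*

2) *$T_{\rm single}\le CM\gamma^{-1}\ln^2\nu\,\ln\varepsilon^{-1}$.*

*Proof.* 1) The rows and columns of $A$ have Euclidean norm at most one. So $g_j$ is $2L_j$-Lipschitz, and $L_j\le2^{-3l/2}M$ on $I_l$. Conditionally on the past, $\mathbb EG_s=g(\hat y_s)$ and

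$$\mathbb E\|G_s-\phi\|^2=\sum_l|I_l|\sum_{j\in I_l}\big(g_j(\hat y_s)-g_j(w_l)\big)^2\le16M^2V(\hat y_s),\tag{20}$$

where $V(y)=(1-p)\|y_s-y\|^2+\sum_lp_l\|w_l-y\|^2$.

The two projections satisfy

$$(\bar y_s+tG_s-y_{s+1},y^*-y_{s+1})\le0,\qquad(\bar y_s+t\phi-\hat y_s,y_{s+1}-\hat y_s)\le0.$$

Adding them and completing the square gives

$$\|y_{s+1}-y^*\|^2\le\|\bar y_s-y^*\|^2-\|\bar y_s-\hat y_s\|^2+t^2\|G_s-\phi\|^2+2t(G_s,\hat y_s-y^*).$$

The difference of the first two terms on the right is affine in $\bar y_s$, so it equals $V(y^*)-V(\hat y_s)$. By (1) and (3), $(g(y),y-y^*)\le-\gamma\|y-y^*\|^2$ on $\Omega$. With (20) we obtain

$$\mathbb E\|y_{s+1}-y^*\|^2\le V(y^*)-\tfrac12V(\hat y_s)-2t\gamma\|\hat y_s-y^*\|^2\le(1-t\gamma)V(y^*).\tag{21}$$

The last step uses $V(y^*)\le2V(\hat y_s)+2\|\hat y_s-y^*\|^2$ and $t\gamma\le1/4$.

Put $\delta=t\gamma/(3h)$ and $\beta_s=(1-\delta)^s\|y_0-y^*\|^2$. Since $M\ge\nu\gamma$, we have $\delta\le p_l/2$. We show by induction that after $s$ steps

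$$\mathbb E\|y_s-y^*\|^2\le\beta_s,\qquad\mathbb E\|w_l-y^*\|^2\le(1+2\delta/p_l)\beta_s.$$

The first inequality passes to $s+1$ by (21), because $(1-3h\delta)(1+2h\delta)\le1-\delta$. The second passes to $s+1$ because

$$(1-p_l)(1+2\delta/p_l)+p_l=1+2\delta/p_l-2\delta\le(1+2\delta/p_l)(1-\delta).$$

2) The start costs $\nu$ single evaluations, and a step costs at most $5h/4$ on average. After $O(hM\gamma^{-1}\ln\varepsilon^{-1})$ steps we have $\beta_s\le\frac14\varepsilon^2\|y_0-y^*\|^2$. Abort the run if it would exceed four times its expected cost. By Markov's inequality, applied to the error and to the cost, (5) holds with probability at least $1/2$. □

**Corollary 1.** *Let $\nu$ be large and $L_\nu\ge\max\{1,4\gamma\}$. If the maximum defining $M$ is attained at an index $r$ with $L_r\le\gamma\sqrt r$, then*

$$\frac{M\ln\varepsilon^{-1}}{C\gamma\ln^4\nu}\le T_{\rm single}\le\frac{CM\ln^2\nu\,\ln\varepsilon^{-1}}{\gamma}.$$

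*Proof.* We have $r^2\ge M/\gamma\ge\nu^{3/2}$, so $r$ is large and Theorems 2 and 3 apply. □

**Remark 1.** In place of $M$, the bound for EPG has $\nu(\sum L_j^2)^{1/2}$. The bounds of [1] and [5] for monotone problems, applied to single coordinates, have $\sqrt\nu\sum L_j$ and $(\sum\sqrt{L_j})^2$. Each of these quantities is at least $M$.

**Example 1.** Let $\gamma=1$. Let $\nu^{3/4}$ components have the constant $\nu^{3/8}$, and the others the constant $4$. The three quantities in Remark 1 have orders $\nu^{7/4}$, $\nu^{13/8}$ and $\nu^2$. By Corollary 1, the optimal cost is $\nu^{3/2}\ln\varepsilon^{-1}$ up to powers of $\ln\nu$.

## 7 Appendix

*Proof of Lemma 4.* 1) The centered Gaussian vector $\theta-(kd)^{-1/2}\sum_{i=1}^N\xi_i$ is uncorrelated with every $v_i$. It is therefore independent of $(v_1,\dots,v_N)$, and hence of $\mathcal H$. By Jensen's inequality,

$$\mathbb E\|\mathbb E[\theta\mid\mathcal H]\|^2\le\frac1{kd}\,\mathbb E\Big\|\sum_{i=1}^N\mu_i\Big\|^2,\qquad\mu_i=\mathbb E[\xi_i\mid\mathcal H,\theta].\tag{22}$$

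From now on we fix $\theta$.

2) We claim that, given the answers so far, the vectors $\xi_1,\dots,\xi_N$ are independent and have the form $\xi_i=\zeta_i+\xi_i'$. Here $\zeta_i$ is a known vector orthogonal to a known subspace $W_i$. The vector $\xi_i'$ is standard Gaussian in $W_i$, conditioned on a known set of Gaussian measure $p_i>0$. Initially $\zeta_i=0$, $W_i=\mathbb R^d$ and $p_i=1$.

Suppose that the next comparison $(u,I)$ returns the index $i$ and the value $a$. For each other $l\in I$, the set for $\xi_l'$ is cut by the condition $(v_l,u)<a$ if $l<i$, or $(v_l,u)\le a$ if $l>i$. Denote the updated measures by $p_l^+$. For the index $i$ there are two cases.

If $u\perp W_i$, then $(v_i,u)$ was already known. This answer has probability $\prod_lp_l^+/p_l$.

Otherwise, let $e$ be the normalized projection of $u$ on $W_i$. Knowing $a$ is equivalent to knowing $s=(\xi_i',e)$. We replace $\zeta_i$ by $\zeta_i+se$, the space $W_i$ by $W_i\cap e^\perp$, and the set for $\xi_i'$ by its slice at $s$. By Fubini's theorem, the answer $(i,s)$ has density

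$$(2\pi)^{-1/2}\exp(-s^2/2)\prod_lp_l^+/p_l .\tag{23}$$

In both cases each new condition involves one vector only, so the claim is preserved almost surely.

3) Put $Y=\sum_i\big(\frac14\|\zeta_i\|^2-\ln p_i\big)$, and let $Y^+$ be its value after the next answer. In the first case the index $i$ contributes at most one to the conditional expectation of $\exp(Y^+-Y)$. In the second case, by (23), it contributes at most

$$(2\pi)^{-1/2}\int\exp(-s^2/4)\,ds=\sqrt2 .$$

After $K$ comparisons we therefore have $\mathbb E\exp Y\le(2N)^K$, and so $\mathbb EY\le K\ln(2N)$.

4) Let $\mu$ be the mean of a standard Gaussian vector $\xi$ conditioned on an event of probability $p$. Jensen's inequality gives

$$\exp\|\mu\|^2\le p^{-1}\,\mathbb E\exp(\mu,\xi)=p^{-1}\exp(\|\mu\|^2/2).$$

Hence $\|\mu_i\|^2\le\|\zeta_i\|^2-2\ln p_i$, and $\sum_i\|\mu_i\|^2\le4Y$.

By conditional independence, $\mathbb E(\mu_i,\mu_l)=\mathbb E(\xi_i,\xi_l)=0$ for $i\ne l$. Thus $\mathbb E\|\sum_i\mu_i\|^2\le4K\ln(2N)$ for every $\theta$, and (22) completes the proof. □

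## 8 Concluding Remarks

Under the assumptions of [11], and in the ranges stated above, the factor $\sqrt n$ in (2) is a property of the problem. Randomization and memory cannot remove it. For equal constants, consulting the markets one at a time saves at most logarithmic factors. Larger savings over the EPG bound arise when the markets differ in sensitivity, and Corollary 1 measures them.

The lower bounds use the fact that (3) is required only at the equilibrium. We make no such claim for operators which are monotone everywhere. We also leave open the exact logarithmic factors in Corollary 1 and the case in which its condition $L_r\le\gamma\sqrt r$ fails.

## References

[1] Alacaoglu, A. and Malitsky, Y. (2022). Stochastic variance reduction for variational inequality methods. *Conference on Learning Theory*, PMLR 178.

[2] Barnes, L., Han, Y., and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *Journal of Machine Learning Research*, 21.

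[3] Braverman, M., Garg, A., Ma, T., Nguyen, H., and Woodruff, D. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *ACM Symposium on Theory of Computing*.

[4] Bun, M., Nissim, K., Stemmer, U., and Vadhan, S. (2015). Differentially private release and learning of threshold functions. *IEEE Symposium on Foundations of Computer Science*.

[5] Diakonikolas, J. (2024). A block coordinate and variance-reduced method for generalized variational inequalities of Minty type. arXiv preprint.

[6] Han, Y., Xie, G., and Zhang, Z. (2024). Lower complexity bounds of finite-sum optimization problems: the results and construction. *Journal of Machine Learning Research*, 25.

[7] Jiang, R. and Mokhtari, A. (2024). Online learning guided quasi-Newton methods with global non-asymptotic convergence. arXiv:2410.02626.

[8] Korpelevich, G. (1976). Extragradient method for finding saddle points and other problems. *Matecon*, 12(4):747-756.

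[9] Loizou, N., Berard, H., Gidel, G., Mitliagkas, I., and Lacoste-Julien, S. (2021). Stochastic gradient descent-ascent and consensus optimization for smooth games: convergence analysis under expected co-coercivity. *Advances in Neural Information Processing Systems*, 34.

[10] Nemirovsky, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

[11] Polyak, R. Nonlinear Equilibrium for optimal resource allocation. George Mason University.

[12] Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

[13] Woodworth, B. and Srebro, N. (2016). Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems*, 29.

[14] Zhang, J., Hong, M., and Zhang, S. (2022). On lower iteration complexity bounds for the convex concave saddle point problems. *Mathematical Programming*, 194:901-935.

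[15] Zhou, Q. (2026). Optimal oracle complexity for finite-sum monotone inclusions. arXiv:2610.05038.
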